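\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\mathrm{bdry}\,}
\newcommand{\epi}{\mathrm{epi}\,}
\newcommand{\gh}{\mathrm{graph}\,}

\numberwithin{equation}{section}

\title[Strict Hadamard differentiability of sets: a direct proof]{A direct proof of the tangent cone characterizations of strictly Hadamard differentiable epi-Lipschitz sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be a closed subset of a real Banach space, epi-Lipschitzian at a boundary point $\bar{x}$. Jourani and Sene proved that three properties are equivalent: $S$ is strictly Hadamard differentiable at $\bar{x}$; the Clarke tangent cone $T(S,\bar{x})$ contains a closed hyperplane; $T(\bd S,\bar{x})$ is a closed hyperplane. We derive this, in any real normed space, from one short computation with difference quotients. No normal cone, subdifferential or separation argument is needed. The same computation shows that a locally Lipschitz mapping $g$ from a finite dimensional space $X$ into a normed space $Y$ is strictly Hadamard differentiable at a point exactly when the Clarke tangent cone to its graph there is isomorphic to $X$. The corresponding criterion by contingent cones is sufficient for every $Y$ and necessary for finite dimensional $Y$, but it is not necessary for $Y=L^1$.
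\end{abstract}

\maketitle

\section{Introduction}

Consider a subset $S$ of a real normed space $X$ and a point $\bar{x}\in S$. The {\it Clarke tangent cone} $T(S,\bar{x})$ consists of the vectors $v$ with the following property: whenever $x_n\to\bar{x}$ in $S$ and $t_n\to0^+$, one can find $v_n\to v$ such that
$$x_n+t_nv_n\in S\quad\mbox{for all large } n.$$
This cone depends only on the part of $S$ near $\bar{x}$, and it is carried along by isomorphisms of normed spaces. Throughout, a hyperplane is a vector subspace of codimension one.

Several authors have used this cone to detect smoothness. Rockafellar \cite{R85} showed that it is a vector subspace when $S$ is a Lipschitzian manifold in $\R^n$, and he characterized the strictly smooth points of such manifolds; see Gfrerer \cite{G} for a recent sharpening. Bigolin and Greco \cite{BG} characterized $C^1$ submanifolds of $\R^n$ by comparing it with the paratangent cone. For a closed subset $S$ of a Banach space which is epi-Lipschitzian at $\bar{x}\in\bd S$, Jourani and Sene \cite[Theorems 4.2 and 4.4]{JS} obtained the equivalences
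\begin{align*}
&S\mbox{ is strictly Hadamard differentiable at }\bar{x}\\
&\qquad\Longleftrightarrow\quad T(S,\bar{x})\mbox{ contains a closed hyperplane}\\
&\qquad\Longleftrightarrow\quad T(\bd S,\bar{x})\mbox{ is a closed hyperplane.}
\end{align*}
Their proof takes place in the dual space. It uses a transformation rule for normal cones, Clarke's theorem on singleton subdifferentials, a separation argument, and results of Czarnecki and Thibault \cite{CT} on the signed distance function and on the tangent cone to the boundary.

The aim of this note is to prove these equivalences directly from the definitions. The idea is to compute only the {\it lines} contained in $T(S,\bar{x})$. Near $\bar{x}$, the set $S$ is the epigraph of a Lipschitz function. A tangent vector bounds the difference quotients of this function from above. The opposite vector, applied at the other end of the same step, bounds them from below. So a tangent line makes the quotients converge in one direction, and a tangent hyperplane makes them converge in all directions, to a limit which is automatically linear. The whole proof consists of Lemmas \ref{lin} and \ref{key} and the few lines following Theorem \ref{main}. It uses none of the tools listed above, nor completeness, nor even the convexity of $T(S,\bar{x})$. We quote only Rockafellar's epigraph representation, on which the definition of a strictly Hadamard differentiable set is based.

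The ingredients have classical sources. The treatment of graphs in Lemma \ref{key} follows the idea of Rockafellar \cite{R85}. The upper bound for epigraphs is one half of Clarke's description of the tangent cone to an epigraph, and reversing a step is his device for proving $f^\circ(x;-v)=(-f)^\circ(x;v)$; see \cite[Chapter 2]{C}. The identity $T(\bd S,\bar{x})=T(S,\bar{x})\cap-T(S,\bar{x})$, which we recover on the way, is in \cite{CT}. Our contribution is the shortcut: identifying both sides of this identity with one set of limits of difference quotients already proves the theorem.

Section 2 contains the two lemmas, Section 3 recalls the notions concerning epi-Lipschitz sets, and Section 4 proves the main theorem. Section 5 applies the same lemmas to the results of \cite{JS} on graphs of Lipschitz mappings with finite dimensional domain. Two statements of \cite{JS} about graphs need further hypotheses, and there we prove corrected versions; counterexamples to the printed ones are given in Remarks \ref{exK} and \ref{exphi}. The main theorem is not affected.

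\section{Tools of nonsmooth analysis}

Let $X$ and $Y$ be real normed spaces and $g:X\to Y$ a mapping. For $t>0$ put
$$\Delta(x,t,h):=\frac{g(x+th)-g(x)}{t}.$$
One calls $g$ {\it strictly Hadamard differentiable} at $\bar{x}$ if there is a continuous linear mapping $Dg(\bar{x}):X\to Y$ such that, for each $h\in X$,
$$\Delta(x,t,h')\to Dg(\bar{x})h\quad\mbox{as } x\to\bar{x},\ t\to0^+,\ h'\to h.$$

In the rest of this section $g$ is $L$-Lipschitzian near $\bar{x}$, and $\bar{w}:=(\bar{x},g(\bar{x}))$. For $h,h'$ in a bounded set, $x$ near $\bar{x}$ and $t$ small, we have
\begin{gather}
\Vert\Delta(x,t,h)-\Delta(x,t,h')\Vert\leq L\Vert h-h'\Vert,\label{lip}\\
\Delta(x,t,h)=-\Delta(x+th,t,-h).\label{rev}
\end{gather}
We shall work with the set
$$\Gamma:=\{(h,k)\in X\times Y:\ \Delta(x,t,h)\to k\mbox{ as } x\to\bar{x},\ t\to0^+\}.$$
Relation \eqref{rev} gives $\Gamma=-\Gamma$, and \eqref{lip} with $h'=0$ gives
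\begin{equation}\label{bound}
\Vert k\Vert\leq L\Vert h\Vert\quad\mbox{for all }(h,k)\in\Gamma.
\end{equation}

\begin{lemma}\label{lin}
The mapping $g$ is strictly Hadamard differentiable at $\bar{x}$ if and only if $\Gamma$ contains the graph of a linear mapping $A:X\to Y$. In that case $\Gamma=\gh Dg(\bar{x})$.
\end{lemma}

\begin{proof}
Necessity is clear. If $\gh A\subset\Gamma$, then $A$ is continuous by \eqref{bound}, and $A=Dg(\bar{x})$ by \eqref{lip}. Uniqueness of limits gives $\Gamma=\gh A$.
\end{proof}

\begin{lemma}\label{key}
One has $T(\gh g,\bar{w})=\Gamma$. If $Y=\R$, one also has
$$T(\epi g,\bar{w})\cap-T(\epi g,\bar{w})=\Gamma,$$
where $\epi g:=\{(x,y):g(x)\leq y\}$.
\end{lemma}

\begin{proof}
Let $(h,k)\in\Gamma$, $(x_n,y_n)\to\bar{w}$ and $t_n\to0^+$. Then $k_n:=\Delta(x_n,t_n,h)\to k$. Adding $t_n(h,k_n)$ to $(x_n,y_n)$ leaves the value of $y-g(x)$ unchanged, so it keeps a point of the graph in the graph and a point of the epigraph in the epigraph. Hence $\Gamma=-\Gamma$ lies in both tangent cones.

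Conversely, let $x_n\to\bar{x}$ and $t_n\to0^+$ be arbitrary. If $(h,k)\in T(\gh g,\bar{w})$, the definition of tangency at the points $(x_n,g(x_n))$ provides $(h_n,k_n)\to(h,k)$ with $\Delta(x_n,t_n,h_n)=k_n$ for large $n$. By \eqref{lip}, $\Delta(x_n,t_n,h)\to k$, so $(h,k)\in\Gamma$. If $\pm(h,k)\in T(\epi g,\bar{w})$, the same argument with $\leq$ in place of $=$ gives
$$\limsup_n\Delta(x_n,t_n,h)\leq k.$$
Applied to $(-h,-k)$ and to the sequence $x_n+t_nh$, this inequality becomes, by \eqref{rev},
$$\liminf_n\Delta(x_n,t_n,h)\geq k.$$
So again $(h,k)\in\Gamma$.
\end{proof}

\section{Epi-Lipschitz sets}

A closed subset $S$ of a real normed space $X$ is {\it epi-Lipschitzian} at $\bar{x}\in S$ if there are $\bar{v}\neq0$ and $\gamma>0$ such that $x+tv\in S$ for all $x\in S\cap B(\bar{x},\gamma)$, $v\in B(\bar{v},\gamma)$ and $t\in\,]0,\gamma[$. The name comes from the following theorem of Rockafellar \cite[\S4]{R79}, which is valid in every normed space (see \cite{CT}). For such a set there are a closed hyperplane $E$ with $X=E\oplus\R\bar{v}$, a neighbourhood $\Omega$ of $\bar{x}$, and a function $f:E\to\R$, Lipschitzian near the $E$-component $\bar{u}$ of $\bar{x}$, such that
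$$S\cap\Omega=\{u+r\bar{v}:\ u\in E,\ f(u)\leq r\}\cap\Omega.$$
Such a function $f$ is a {\it local representation} of $S$ near $\bar{x}$.

Since $E$ is closed, $(u,r)\mapsto u+r\bar{v}$ is an isomorphism of normed spaces, and we use it to identify $E\times\R$ with $X$. As $f$ is continuous near $\bar{u}$, for $\bar{x}\in\bd S$ we then have
\begin{equation}\label{rep}
\bar{x}=(\bar{u},f(\bar{u})),\qquad S=\epi f\ \mbox{ and }\ \bd S=\gh f\ \mbox{ near }\bar{x}.
\end{equation}

\begin{definition}[{\cite[Definition 4.1]{JS}}]
The set $S$ is {\it strictly Hadamard differentiable} at $\bar{x}$ when it has a local representation which is strictly Hadamard differentiable at $\bar{u}$.
\end{definition}

\section{Strict Hadamard differentiability of epi-Lipschitz sets}

The wedge $S=\{(u_1,u_2,r):\vert u_1\vert\leq r\}$ shows what to expect. Here $T(S,0)=S$, and the only line in this cone is the edge of the wedge. It points in the only direction along which the difference quotients of $f(u_1,u_2)=\vert u_1\vert$ converge as $u\to0$ and $t\to0^+$.

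\begin{theorem}\label{main}
Let $S$ be a closed subset of a real normed space $X$, epi-Lipschitzian at $\bar{x}\in\bd S$, and let $f$ be any local representation of $S$ near $\bar{x}$. The following are equivalent:
\begin{itemize}
\item[$1)$] $f$ is strictly Hadamard differentiable at $\bar{u}$;
\item[$2)$] $T(S,\bar{x})$ contains a closed hyperplane;
\item[$3)$] $T(\bd S,\bar{x})$ is a closed hyperplane.
\end{itemize}
In particular, each of them is equivalent to the strict Hadamard differentiability of $S$ at $\bar{x}$.
\end{theorem}

\begin{proof}
Let $\Gamma\subset E\times\R$ be the set attached to $f$ and $\bar{u}$ in Section 2. By \eqref{rep} and Lemma \ref{key},
$$T(\bd S,\bar{x})=\Gamma=T(S,\bar{x})\cap-T(S,\bar{x}).$$

$1)\Rightarrow3)$: By Lemma \ref{lin}, $\Gamma$ is the graph of a continuous linear functional on $E$, hence a closed hyperplane.

$3)\Rightarrow2)$: We have $T(\bd S,\bar{x})\subset T(S,\bar{x})$.

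$2)\Rightarrow1)$: A hyperplane $H\subset T(S,\bar{x})$ satisfies $H=-H$, so $H\subset\Gamma$. By \eqref{bound}, $(0,1)\notin H$. Thus $E\times\R=H\oplus\R(0,1)$, which says that $H$ is the graph of a linear functional on $E$. Lemma \ref{lin} concludes the proof.
\end{proof}

\begin{remark}
Theorem 4.2 of \cite{JS} also allows $\bar{x}$ to be interior to $S$. Then $T(S,\bar{x})=X$ and $S$ has a constant local representation, so both properties in that theorem hold trivially.
\end{remark}

\section{Strict Hadamard differentiability of non epi-Lipschitz sets}

We now turn to graphs. In this section $X$ is finite dimensional, $Y$ is a real normed space, $g:X\to Y$ is Lipschitzian near $\bar{x}$, and $\bar{w}$, $\Delta$, $\Gamma$ are as in Section 2. A cone is called {\it isomorphic to $X$} if it is a vector subspace of dimension $\dim X$.

\begin{theorem}\label{graph}
The mapping $g$ is strictly Hadamard differentiable at $\bar{x}$ if and only if $T(\gh g,\bar{w})$ is isomorphic to $X$.
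\end{theorem}

\begin{proof}
The cone in question is $\Gamma$, by Lemma \ref{key}. Necessity follows from Lemma \ref{lin}. Conversely, let $\Gamma$ be a subspace of dimension $\dim X$. The projection $(h,k)\mapsto h$ from $\Gamma$ to $X$ is injective by \eqref{bound}, hence bijective. So $\Gamma$ is the graph of a linear mapping, and Lemma \ref{lin} applies.
\end{proof}

The {\it contingent cone} $K(S,z)$ is the set of limits of sequences $(v_n)$ such that $z+t_nv_n\in S$ for some $t_n\to0^+$. Write $K_x:=K(\gh g,(x,g(x)))$. For $x$ near $\bar{x}$, relation \eqref{lip} yields
\begin{equation}\label{K}
(h,k)\in K_x\quad\Longleftrightarrow\quad\liminf_{t\to0^+}\Vert\Delta(x,t,h)-k\Vert=0.
\end{equation}
The set-valued mapping $x\rightrightarrows K_x$ is {\it continuous} at $\bar{x}$ if its upper and lower limits at $\bar{x}$ both equal $K_{\bar{x}}$. Explicitly, $K_{\bar{x}}$ contains every limit of a sequence $v_n\in K_{x_n}$ with $x_n\to\bar{x}$, and $d(v,K_x)\to0$ as $x\to\bar{x}$ for every $v\in K_{\bar{x}}$.

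\begin{corollary}\label{cont}
If $x\rightrightarrows K_x$ is continuous at $\bar{x}$ and $K_{\bar{x}}$ is isomorphic to $X$, then $g$ is strictly Hadamard differentiable at $\bar{x}$. The converse holds when $Y$ is finite dimensional.
\end{corollary}

\begin{proof}
Let $(h,k)\in K_{\bar{x}}$ and $\varepsilon>0$. By continuity, \eqref{K} and \eqref{lip}, there is an open ball $U$ around $\bar{x}$, on which $g$ is Lipschitzian, such that
\begin{equation}\label{dini}
\liminf_{\tau\to0^+}\Vert\Delta(x,\tau,h)-k\Vert<\varepsilon\quad\mbox{for all }x\in U.
\end{equation}
We use the classical mean value argument for Dini derivatives. Given $t>0$ with $x,x+th\in U$, let $s$ be the largest number in $[0,t]$ satisfying
$$\Vert g(x+sh)-g(x)-sk\Vert\leq\varepsilon s.$$
If $s<t$, then \eqref{dini} at $x+sh$ and the triangle inequality produce a larger such number. So $s=t$, that is, $\Vert\Delta(x,t,h)-k\Vert\leq\varepsilon$. This proves $K_{\bar{x}}\subset\Gamma$. The opposite inclusion follows from \eqref{K}, so Lemma \ref{key} and Theorem \ref{graph} give the first assertion.

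For the converse, put $A:=Dg(\bar{x})$. By \eqref{K}, $K_{\bar{x}}=\gh A$. Suppose that $x_n\to\bar{x}$ and $K_{x_n}\ni(h_n,k_n)\to(h,k)$. Choosing $t_n\in\,]0,1/n[$ with $\Vert\Delta(x_n,t_n,h_n)-k_n\Vert<1/n$, we get $k=Ah$. Finally, fix $h\in X$. For $x$ near $\bar{x}$ the quotients $\Delta(x,t,h)$ stay bounded as $t\to0^+$, so they have a cluster point $k_x$ in the finite dimensional space $Y$. Then $(h,k_x)\in K_x$, and $k_x\to Ah$ as $x\to\bar{x}$.
\end{proof}

\begin{remark}\label{exK}
Corollary 5.4 of \cite{JS} assumes $\dim Y<\infty$, but the abstract of \cite{JS} states the converse for every Banach space $Y$. In that generality it is false, as a variant of the classical nowhere differentiable curve in $L^1$ shows. Define $g:\R\to L^1(\R)$ by $g(x)=\mathbf{1}_{[0,x^2]}$. Since $\Vert g(x)-g(x')\Vert=\vert x^2-x'^2\vert$, we have $Dg(0)=0$ and $K_0=\R\times\{0\}$. For $x\neq0$ and $h\neq0$, the norms of $\Delta(x,t,h)$ tend to $2\vert xh\vert$ as $t\to0^+$, while their supports shrink to a point. These quotients therefore have no cluster point, and $K_x=\{(0,0)\}$.
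\end{remark}

In \cite{JS} the results on graphs are also stated after a change of coordinates, which we treat last. A mapping $\varphi$ is {\it strictly Fr\'echet differentiable} at $\bar{w}$, with continuous linear derivative $B$, if
$$\varphi(w)-\varphi(w')-B(w-w')=o(\Vert w-w'\Vert)\quad\mbox{as } w,w'\to\bar{w}.$$
This implies strict Hadamard differentiability, and on a finite dimensional domain the two notions agree, by compactness of the unit sphere. We use the inverse mapping theorem in the following form \cite{L}. If $\varphi$ acts between Banach spaces and $B$ is bijective, then $\varphi$ restricts to a bi-Lipschitz homeomorphism from an open neighbourhood $W$ of $\bar{w}$ onto an open neighbourhood $\Omega$ of $\bar{z}:=\varphi(\bar{w})$, and the inverse is strictly Fr\'echet differentiable at $\bar{z}$ with derivative $B^{-1}$.

\begin{corollary}\label{chart}
Let $Y$ and $Z$ be Banach spaces and let $\varphi:X\times Y\to Z$ be strictly Fr\'echet differentiable at $\bar{w}$ with bijective derivative $B$. With $W$, $\Omega$, $\bar{z}$ as above, let $S\subset Z$ satisfy $S\cap\Omega=\varphi(W\cap\gh g)$. Then $g$ is strictly Hadamard differentiable at $\bar{x}$ if and only if $T(S,\bar{z})$ is isomorphic to $X$. When $\dim Y<\infty$, this holds if and only if $z\rightrightarrows K(S,z)$ is continuous at $\bar{z}$ relative to $S$ and $K(S,\bar{z})$ is isomorphic to $X$.
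\end{corollary}

\begin{proof}
If $w_n\to\bar{w}$, $t_n\to0^+$ and $v_n\to v$, then $\varphi(w_n+t_nv_n)=\varphi(w_n)+t_nv_n'$ with $v_n'\to Bv$. The same is true of $\varphi^{-1}$ and $B^{-1}$. Hence $T(S,\bar{z})=B\,T(\gh g,\bar{w})$, and Theorem \ref{graph} gives the first assertion.

For the second, compose $\varphi$ with an affine isomorphism so that $Z=X\times Y$, $\bar{z}=\bar{w}$ and $B$ is the identity. Write $\varphi(x,g(x))=(a(x),b(x))$. Because $g$ is Lipschitzian near $\bar{x}$, so is $b$, and $a$ is strictly Fr\'echet differentiable at $\bar{x}$ with the identity as derivative. By the inverse mapping theorem, $S$ coincides near $\bar{z}$ with the graph of the Lipschitz mapping $b\circ a^{-1}$. Apply Theorem \ref{graph} and Corollary \ref{cont} to this mapping.
\end{proof}

\begin{remark}\label{exphi}
Theorem 5.2 and Corollary 5.4 of \cite{JS} are printed without the localization to $W$, and with $\varphi$ only strictly Hadamard differentiable. The first relaxation fails already in the plane. For $g=0$ and $\varphi(x,y)=(\sin x,\,y+\sin2x)$, the set $\varphi(\gh g)$ is a figure eight with a transversal node at the origin, where its Clarke tangent cone is $\{0\}$.

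The second relaxation changes nothing when $\dim Y<\infty$, but it fails for $Y=L^1(\R)$. Take
$$g(x)=\mathbf{1}_{[0,\vert x\vert]},\qquad \psi(y)=\max(2\vert y\vert-1,0),\qquad\varphi(x,y)=(x,y-\psi(y)).$$
The mapping $\psi$ is $2$-Lipschitzian on $Y$, and $\Vert\psi(y+tk)-\psi(y)\Vert\leq2t\int_M\vert k\vert$, where $M$ is the set on which $\vert y\vert$ or $\vert y+tk\vert$ exceeds $1/2$. The measure of $M$ tends to $0$ as $y\to0$ and $t\to0^+$. So $\varphi$ is strictly Hadamard differentiable at the origin, with the identity as derivative. It maps $\gh g$ homeomorphically onto the line $\R\times\{0\}$, although $g$ is not differentiable at $0$.
\end{remark}

\end{document}
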